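\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mah}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\normF}[1]{\|#1\|_{\mathrm F}}

\title{The Exact Mean Square Consensus Threshold\\ for Unstable Agents over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in networked control is how unstable a group of identical linear agents can be and still reach consensus. For single-input agents without stable modes, the exact answer is known when the network is fixed, and when all of its links fail simultaneously. When links fail separately, the explicit conditions available for general networks and non-scalar agents are only sufficient. We close this gap. For every network that is drawn i.i.d.\ over time with finite second moments, directed or not and with arbitrary dependence among its links, we prove that mean square consensus is achievable if and only if $\Mah^2r^*<1$. Here $\Mah$ is the Mahler measure of an agent, and $r^*$ is the best mean square rate of scalar averaging on the network. We also show that the optimal rate for agents of dimension $n$ is $(\Mah^2r^*)^{1/n}$, and construct gains that approach it. For undirected networks, scalar averaging is an instance of stochastic gradient descent (SGD). Using the Kronecker product analysis of SGD by Mulayoff and Michaeli, we express $r^*$ through a Kantorovich-type ratio over positive semi-definite matrices. It follows that simultaneous failures are the worst case. Finally, we obtain the corresponding threshold in continuous time, and evaluate our condition on edge-transitive graphs.
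\end{abstract}

\section{Introduction}\label{sec:intro}

Agents with unstable dynamics drift apart unless their interaction pulls them together quickly enough. Whether some linear protocol achieves this is known as the consensusability problem \citep{ma2010}. For single-input agents on a fixed undirected graph, \citet{you2011} solved it with a single inequality, which compares the product of the agent's unstable eigenvalues with the extreme nonzero eigenvalues of the Laplacian. Real links, however, drop packets and fade. An equally sharp answer is known if all the links share one loss process \citep{xu2016,xu2020}, because the network then still splits into independent Laplacian modes. Once the links fail separately, these modes become coupled. The known results for this case are sufficient conditions, which were shown to be necessary in special cases such as scalar agents \citep{xu2016,xu2018,li2019}, or exact conditions that still involve a search over the unknown gain \citep{xu2020}. To our knowledge, the threshold has remained open even for independent packet losses on a general undirected graph.

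In this paper, we determine this threshold. We work in the standard setting of single-input agents without stable modes and a common static gain, and we allow any network that is i.i.d.\ over time and has finite second moments. We show that the agents and the network each enter the answer through one number. Specifically, agents with Mahler measure $\Mah$ can reach consensus exactly when scalar agents with the single pole $\Mah$ can. The main difficulty is to show that no gain can benefit from the additional state dimensions. We prove this through an integral formula for the response of the closed loop to the link noise.

Our starting point is a link to optimization. Scalar averaging over a random undirected graph is SGD on a quadratic loss, where the Laplacian plays the role of the batch Hessian. \citet{mulayoff2024} found the exact mean square stability threshold of SGD by showing that its second moment operator has a dominant positive semi-definite (PSD) eigenvector, and then treating this operator as a symmetric matrix that is quadratic in the step size. We use this idea in two ways. First, we weight our Lyapunov function by a positive matrix generated by that operator, instead of fixing the weight in advance. Second, we use their theorem to turn the network constant into a convex problem with an explicit dual.

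We then examine the assumptions. We show that stable modes can change the threshold, and give a necessary condition that holds in their presence. We also treat continuous-time networks with multiplicative noise.

\paragraph{Contributions.} We prove the following results.
\begin{itemize}
\setlength\itemsep{-0.2em}
\item A necessary and sufficient condition for mean square consensusability over i.i.d.\ random networks, together with the optimal convergence rate (Thm.~\ref{thm:main}).
\item A variational formula for the threshold of undirected networks (Thm.~\ref{thm:undirected}), its monotonicity in the correlations between links (Prop.~\ref{prop:mono}), and two-sided bounds in terms of the stability threshold of SGD (Prop.~\ref{prop:bounds}).
\item Conditions for agents with stable modes (Prop.~\ref{prop:stable}), and the exact threshold in continuous time (Thm.~\ref{thm:ct}).
\item A determinant inequality for mean square growth rates, on which the necessity of our thresholds rests (Thm.~\ref{thm:det}).
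\end{itemize}

\section{Background: Disagreement dynamics}\label{sec:background}

Consider $N\ge2$ agents with states $x_i(t)\in\R^n$, which evolve as
\begin{equation}\label{eq:agents}
x_i(t+1)=Ax_i(t)+bu_i(t),\qquad u_i(t)=\sum_{j\ne i}w_{ij}(t)\,K\big(x_j(t)-x_i(t)\big).
\end{equation}
Here $A\in\R^{n\times n}$ and $b\in\R^n$ are given, and the gain $K\in\R^{1\times n}$ is to be designed. The arrays of real weights $(w_{ij}(t))_{i,j}$ are i.i.d.\ over $t$ and have finite second moments. Within one time step, their joint law is arbitrary. For example, a lost packet corresponds to $w_{ij}(t)=0$.

\begin{definition}[Consensusability]
The system \eqref{eq:agents} is \emph{consensusable} if there is a gain $K$ such that $\E\|x_i(t)-x_j(t)\|^2\to0$ for all $i,j$ and all deterministic initial states.
\end{definition}

Let $L_t$ be the Laplacian at time $t$, whose off-diagonal entries are $-w_{ij}(t)$ and which satisfies $L_t\one=0$. Set $d=N-1$, and let the columns of $U\in\R^{N\times d}$ be an orthonormal basis of $\one^\perp$. We write
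\begin{equation}
H_t\triangleq U^\T L_tU,\qquad H\triangleq\E[H_t],\qquad \Delta_t\triangleq H_t-H.
\end{equation}
Stack the states into $x(t)$. Since $U^\T L_t=H_tU^\T$, the disagreement $e_t=(U^\T\otimes I)x(t)$ obeys
\begin{equation}\label{eq:closed}
e_{t+1}=F_te_t,\qquad F_t\triangleq I\otimes A-H_t\otimes bK .
\end{equation}
Signed weights are allowed, so $H_t$ can be any random $d\times d$ matrix with finite second moments. In particular, \eqref{eq:closed} also covers leader-following networks.

For a random square matrix $F$, we call $\varrho(F)\triangleq\rho(\E[F\otimes F])$ its \emph{mean square rate}, where $\rho$ is the spectral radius. A gain achieves consensus if and only if $\varrho(F_t)<1$ (see App.~\ref{app:notation}). We measure the instability of an agent by its \emph{Mahler measure},
\begin{equation}
\Mah(A)\triangleq\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}.
\end{equation}

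\begin{definition}[Antistable agents]
The agents are \emph{antistable} if $(A,b)$ is controllable and all eigenvalues of $A$ lie on or outside the unit circle. In this case $\Mah(A)=|\det A|$.
\end{definition}

This is the class studied by \citet{you2011}, and it includes integrator chains and oscillators. The known threshold for simultaneous failures is the following.

\begin{theorem}[\citet{you2011} for $p=1$; \citet{xu2016,xu2020}]\label{thm:known}
Let the agents be antistable. Let $L_t=\xi_tL_G$, where $\xi_t\sim\mathrm{Bernoulli}(p)$ and $L_G$ is the Laplacian of a connected undirected graph, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Then the system is consensusable if and only if
\begin{equation}\label{eq:known}
p\,\frac{4\lambda_2\lambda_N}{(\lambda_2+\lambda_N)^2}>1-\frac1{\Mah(A)^2}.
\end{equation}
\end{theorem}

\section{Thresholds for mean square consensus}\label{sec:results}

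We compare \eqref{eq:closed} with scalar averaging on the same network, $\theta_{t+1}=(I-\eta H_t)\theta_t$. Its second moment operator and its best rate are
\begin{equation}
Q(\eta)\triangleq\E\big[(I-\eta H_t)\otimes(I-\eta H_t)\big],\qquad r^*\triangleq\inf_{\eta\in\R}\rho\big(Q(\eta)\big)\in[0,1].
\end{equation}
We refer to $\gamma^*\triangleq1-r^*$ as the \emph{margin} of the network.

\subsection{General networks}

Our main result is that $r^*$ is the only property of the network that matters (see proof in App.~\ref{app:main}).

\begin{theorem}[Consensus threshold]\label{thm:main}
Let the agents be antistable. Then
\begin{enumerate}
\item the system is consensusable if and only if $\Mah(A)^2r^*<1$;
\item in that case, the optimal mean square rate is $\inf_K\varrho(F_t)=\big(\Mah(A)^2r^*\big)^{1/n}$;
\item if $\rho(Q(\eta))<r<\Mah(A)^{-2}$ and $s=(\Mah(A)^2r)^{1/(2n)}$, then $\varrho(F_t)\le s^2$ for the gain
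\begin{equation}\label{eq:gain}
K=\eta\,\frac{b^\T PA}{b^\T Pb},\qquad P=\Big(\sum_{j\ge1}s^{2j}A^{-j}bb^\T(A^{-j})^\T\Big)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

The design problem therefore separates. One first tunes a scalar step size for the network, with no reference to the agents, and then computes a Gramian of a single agent. Similarly, link weights or random schedules that minimize $r^*$ are optimal for all antistable agents at once. The second statement is informative even when $\Mah(A)=1$. For instance, the best rate of $n$th order integrators is $(r^*)^{1/n}$ whenever $r^*<1$. In App.~\ref{app:recover} we recover Thm.~\ref{thm:known} as a special case.

\subsection{Undirected networks}\label{sec:undirected}

Throughout this subsection, the weights are symmetric and nonnegative, and the mean graph is connected. Thus $H_t\succeq0$ and $H\succ0$. Following the notation of \citet{mulayoff2024}, we write
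\begin{equation}\label{eq:pencil}
Q(\eta)=I-2\eta C+\eta^2D,\qquad C\triangleq\tfrac12(H\otimes I+I\otimes H),\qquad D\triangleq\E[H_t\otimes H_t].
\end{equation}
We rely on the following result of theirs.

\begin{theorem}[\citet{mulayoff2024}, Thm.~14]\label{thm:MM}
Let $Q=\sum_iY_i\otimes Y_i$ be a finite sum with real symmetric matrices $Y_i$. Then $\rho(Q)=\lambda_{\max}(Q)$, and this eigenvalue has an eigenvector $\mathrm{vec}(X)$ with $X\succeq0$.
\end{theorem}

It allows us to eliminate the step size (see proof in App.~\ref{app:undirected}).

\begin{theorem}[Margin of undirected networks]\label{thm:undirected}
The margin is
\begin{equation}\label{eq:margin}
\gamma^*=\max_{\eta\in\R}\lambda_{\min}\big(2\eta C-\eta^2D\big)=\min_{X\succeq0,\ X\ne0}\ \frac{\big(\Tr(HX^2)\big)^2}{\Tr(X^2)\ \E\big[\Tr(H_tXH_tX)\big]},
\end{equation}
and antistable agents are consensusable if and only if $\gamma^*>1-\Mah(A)^{-2}$.
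\end{theorem}

The first expression is a concave maximization in one variable. The second is a random-matrix counterpart of the ratio in the Kantorovich inequality, whose extremal value $4\lambda_2\lambda_N/(\lambda_2+\lambda_N)^2$ appears in \eqref{eq:known}. It reveals the effect of dependence among the links (see proof in App.~\ref{app:props}).

\begin{proposition}[Monotonicity of the margin]\label{prop:mono}
Consider two networks with link weights $w_e$ and $w'_e$, such that $\E[w_e]=\E[w'_e]$ and $\E[w_ew_f]\le\E[w'_ew'_f]$ for all links $e,f$. Then the margin of the first is at least that of the second. In particular, if every link of a graph $G$ is active with probability $p$, then \eqref{eq:known} is sufficient for consensusability of antistable agents, whatever the dependence among the links.
\end{proposition}

The margin is also closely related to the stability threshold of SGD, which \citet{mulayoff2024} showed to be $2/\Lambda$ with $\Lambda=\lambda_{\max}(C^{-1}D)$ (see proof in App.~\ref{app:props}).

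\begin{proposition}[Bounds on the margin]\label{prop:bounds}
Let $\mu=\lambda_{\min}(H)$ and $\Lambda=\lambda_{\max}(C^{-1}D)$. Then
\begin{equation}
\frac\mu\Lambda\le\gamma^*\le\frac{4\mu\Lambda}{(\mu+\Lambda)^2}.
\end{equation}
\end{proposition}

Thus, the fixed-graph condition of \citet{you2011} stays necessary on random networks when $\lambda_2$ and $\lambda_N$ are replaced by $\mu$ and $\Lambda$. It overestimates the margin by a factor of at most four.

\subsection{Stable modes and continuous time}\label{sec:extensions}

Stable modes can act as memory for the protocol, so Thm.~\ref{thm:main} does not hold for all agents. For example, the fixed star on nine vertices has nonzero Laplacian eigenvalues $1$ and $9$, and antistable agents require $\Mah(A)<5/4$. Now take
\[
A=\begin{pmatrix}2&-3/4\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad K=\begin{pmatrix}1/3&0\end{pmatrix}.
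\]
The eigenvalues of $A$ are $3/2$ and $1/2$. Yet the closed-loop polynomials $z^2-\frac53z+\frac34$ and $z^2+z+\frac34$ are both stable. The next result limits what such memory can achieve against link noise (see proof in App.~\ref{app:stable}).

\begin{proposition}[Agents with stable modes]\label{prop:stable}
Let $(A,b)$ be stabilizable, and let the network be arbitrary.
\begin{enumerate}
\item If $\Mah(A)^2r^*<1$, then the system is consensusable.
\item If the system is consensusable and $\Mah(A)>1$, then $H$ is invertible and
\[
\big(\Mah(A)^2-1\big)\,\varrho(H^{-1}\Delta_t)<1.
\]
\item If $H$ is a nonzero multiple of $I$, then $\Mah(A)^2r^*<1$ is necessary and sufficient.
\end{enumerate}
\end{proposition}

In continuous time, links with multiplicative white noise \citep{li2014,zong2018} lead to the It\^o equation
\begin{equation}\label{eq:sde}
\mathrm de=(I\otimes A-H\otimes bK)\,e\,\mathrm dt-\sum_{k}(E_k\otimes bK)\,e\,\mathrm dW_k.
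\end{equation}
Here $H$ and the finitely many $E_k$ are real $d\times d$ matrices, and the $W_k$ are independent Brownian motions. The role of the Mahler measure is now taken by the trace (see proof in App.~\ref{app:ct}).

\begin{theorem}[Consensus threshold in continuous time]\label{thm:ct}
Let $(A,b)$ be controllable, with all eigenvalues of $A$ in the closed right half-plane. Let $\omega(\cdot)$ denote the largest real part of an eigenvalue, and set
\[
G(\eta)=-\eta(H\otimes I+I\otimes H)+\eta^2\sum_kE_k\otimes E_k .
\]
Then some gain makes $\E\|e(t)\|^2\to0$ for all initial states in \eqref{eq:sde} if and only if $2\Tr(A)+\omega(G(\eta))<0$ for some $\eta\in\R$.
\end{theorem}

\subsection{Derivation of the threshold}\label{sec:derivation}

Here we outline the proof of Thm.~\ref{thm:main}. For sufficiency, we iterate the adjoint of $Q(\eta)$ to obtain a matrix $X\succ0$ that it contracts at almost the rate $\rho(Q(\eta))$. Then $X\otimes P$ is a Lyapunov matrix for the gain \eqref{eq:gain}.

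For necessity, recall the argument for a fixed graph. The matrix $A-\lambda bK$ must be stable for each eigenvalue $\lambda$ of $H$, and so its determinant
\begin{equation}\label{eq:detlemma}
\det(A-\lambda bK)=(1-\eta\lambda)\det A,\qquad \eta=KA^{-1}b,
\end{equation}
has modulus less than one. In a random network the matrices $H_t$ do not commute, and there are no modes to which this can be applied. Nevertheless, its conclusion survives (see proof in App.~\ref{app:det}).

\begin{theorem}[Mean square determinant inequality]\label{thm:det}
For every invertible $A\in\R^{n\times n}$, all $b$ and $K$, and every random real matrix $H_t$ with finite second moments,
\begin{equation}
\varrho\big(I\otimes A-H_t\otimes bK\big)^n\ \ge\ (\det A)^2\,\rho\big(Q(KA^{-1}b)\big).
\end{equation}
\end{theorem}

To prove it, we view \eqref{eq:closed} as the mean system $\bar F=I\otimes A-H\otimes bK$ in feedback with the noise $\Delta_t$. On $d\times d$ covariance matrices, the two parts of this loop act as
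\begin{equation}\label{eq:RN}
\cR(W)=\sum_{j\ge1}T_jWT_j^\T,\qquad \cN(Y)=\E[\Delta_tY\Delta_t^\T],\qquad\text{where}\quad T_j=(I\otimes K)\bar F^{j-1}(I\otimes b).
\end{equation}
Only $\cR$ depends on the agents. The following formula shows that this dependence is through a nonnegative scalar weight (see proof in App.~\ref{app:integral}).

\begin{lemma}[Noise response formula]\label{lem:integral}
If $\rho(\bar F)<1$, then for all $u,v\in\R^d$,
\begin{equation}\label{eq:integral}
\sum_{j\ge1}(u^\T T_jv)^2=\frac2\pi\int_\C\big|u^\T(H-\lambda I)^{-2}v\big|^2\,\log\Mah(A-\lambda bK)\ \mathrm d^2\lambda,
\end{equation}
where $\mathrm d^2\lambda$ is area measure.
\end{lemma}

We can now use \eqref{eq:detlemma} at every complex $\lambda$, rather than only on the spectrum of $H$. It bounds the weight in \eqref{eq:integral} from below by the weight of the scalar agent with pole $\det A$ and gain $\eta\det A$. This scalar agent therefore has a smaller noise response in the PSD order. Hence its loop is stable whenever the original one is.

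\section{Examples}\label{sec:examples}

We first evaluate the threshold on edge-transitive graphs, such as cycles, stars, hypercubes and complete bipartite graphs. Suppose each link has unit weight and is active with probability $p>0$, and each pair of distinct links is active with probability $q$. This covers simultaneous failures ($q=p$), independent failures ($q=p^2$), and gossip with one link per step ($q=0$). The following is proved in App.~\ref{app:examples}.

\begin{proposition}[Edge-transitive graphs]\label{prop:transitive}
Let the graph be connected and edge-transitive, with $m$ edges and nonzero Laplacian eigenvalues $\lambda_2,\dots,\lambda_N$. Set $\chi_i(\eta)=1-2\eta p\lambda_i+\eta^2q\lambda_i^2$. Antistable agents are consensusable if and only if, for some $\eta$,
\begin{equation}
\max_{i\ge2}\chi_i(\eta)<\Mah(A)^{-2}\qquad\text{and}\qquad\frac{\eta^2(p-q)}m\sum_{i=2}^N\frac{\lambda_i^2}{\Mah(A)^{-2}-\chi_i(\eta)}<1.
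\end{equation}
\end{proposition}

Unlike \eqref{eq:known}, this condition involves the whole spectrum. On the complete graph with independent failures, it reads $\Mah(A)^2<1+\frac{pN}{2(1-p)}$. With simultaneous failures, the limit is $1/(1-p)$ regardless of $N$.

Our second example shows that the choice of Lyapunov weight is essential. The usual Lyapunov matrix $I\otimes P$ yields the sufficient condition $\gamma_0>1-\Mah(A)^{-2}$, where
\[
\gamma_0=\max_\eta\lambda_{\min}\big(2\eta H-\eta^2\E[H_t^2]\big).
\]
This can miss the true margin by a factor of order $N$ (see proof in App.~\ref{app:examples}).

\begin{proposition}[Gap to the unweighted condition]\label{prop:gap}
Take two cliques of $m\ge2$ agents each, whose internal links are reliable and have weight $1/m$. Join them by a perfect matching whose links have weight $m$ and are active independently with probability $m^{-2}$. Then $\gamma^*\ge1/(9m)$, whereas $\gamma_0\le1/m^2$.
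\end{proposition}

\section{Related work}\label{sec:related}

Consensusability of linear agents was formulated by \citet{ma2010}, and \citet{you2011} found the discrete-time threshold for fixed graphs. \citet{xu2016} introduced fading links. They gave sufficient conditions for identical fading, and for non-identical fading on trees, and showed necessity for scalar agents. \citet{xu2018} extended this line to directed graphs, and \citet{li2019} derived sufficient conditions for independent link uncertainties. The closest work is \citet{xu2020}, which proves necessity for single-input agents under identical i.i.d.\ losses. For non-identical losses, it gives an exact criterion in terms of the unknown gain, as well as sufficient linear matrix inequalities. It also covers Markovian losses, which we do not. In continuous time, \citet{li2014} studied single integrators with multiplicative noise, and \citet{zong2018} gave Riccati-based conditions for general agents.

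The operator $Q(\eta)$ is a standard tool for scalar agents \citep{fagnani2008,patterson2010}, and \citet{wu2016} showed that sampled-data averaging has a critical step size. \citet{mulayoff2024} obtained the critical step size of SGD in closed form. Their Thm.~\ref{thm:MM} is a self-adjoint form of Perron--Frobenius theory for positive maps \citep{evans1978}. They do not consider consensus or unstable agents.

Several of our tools are classical. The loop decomposition \eqref{eq:RN} underlies the mean square small gain theorem \citep{lu2002,elia2005}. Gains of the form \eqref{eq:gain} come from the modified Riccati equation \citep{sinopoli2004,you2011}, and their Gramian form from parametric Lyapunov equations \citep{zhou2009}. The Blaschke product argument in Prop.~\ref{prop:stable} is the usual one for a single channel \citep{braslavsky2007}. Lemma~\ref{lem:integral} is an application of the Littlewood--Paley identity with the Nevanlinna counting function, as used for composition operators by \citet{shapiro1987}. What we add is the identification of this counting function with the closed-loop Mahler measure, and the resulting comparison with a scalar agent.

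\section{Conclusion}

We found the exact threshold and the optimal rate for mean square consensus of antistable single-input agents over i.i.d.\ networks. The threshold depends on the agents only through their Mahler measure, and on the network only through the best rate of scalar averaging. For undirected networks, the analysis of SGD makes the latter explicit and shows that correlation between failures can only hurt. We did not determine the threshold for agents with several inputs, for agents with stable modes on general networks, or for links that are correlated over time.

\begin{thebibliography}{99}
\small
\bibitem[Braslavsky et~al.(2007)]{braslavsky2007} J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans. Automatic Control}, 52, 2007.
\bibitem[Damm(2004)]{damm2004} T.~Damm. \emph{Rational Matrix Equations in Stochastic Control}. Springer, 2004.
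\bibitem[Elia(2005)]{elia2005} N.~Elia. Remote stabilization over fading channels. \emph{Systems \& Control Letters}, 54, 2005.
\bibitem[Evans and H{\o}egh-Krohn(1978)]{evans1978} D.~E. Evans and R.~H{\o}egh-Krohn. Spectral properties of positive maps on $C^*$-algebras. \emph{J. London Math. Soc.}, 17, 1978.
\bibitem[Fagnani and Zampieri(2008)]{fagnani2008} F.~Fagnani and S.~Zampieri. Randomized consensus algorithms over large scale networks. \emph{IEEE J. Selected Areas in Communications}, 26, 2008.
\bibitem[Li et~al.(2014)]{li2014} T.~Li, F.~Wu, and J.-F. Zhang. Multi-agent consensus with relative-state-dependent measurement noises. \emph{IEEE Trans. Automatic Control}, 59, 2014. arXiv:1306.5044.
\bibitem[Li and Chen(2019)]{li2019} Z.~Li and J.~Chen. Robust consensus for multi-agent systems communicating over stochastic uncertain networks. \emph{SIAM J. Control and Optimization}, 57, 2019. arXiv:1703.09877.
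\bibitem[Lu and Skelton(2002)]{lu2002} J.~Lu and R.~E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. \emph{IEEE Trans. Automatic Control}, 47, 2002.
\bibitem[Ma and Zhang(2010)]{ma2010} C.-Q. Ma and J.-F. Zhang. Necessary and sufficient conditions for consensusability of linear multi-agent systems. \emph{IEEE Trans. Automatic Control}, 55, 2010.
\bibitem[Mulayoff and Michaeli(2024)]{mulayoff2024} R.~Mulayoff and T.~Michaeli. Exact mean square linear stability analysis for SGD. In \emph{Conference on Learning Theory}, 2024. arXiv:2306.07850.
\bibitem[Patterson et~al.(2010)]{patterson2010} S.~Patterson, B.~Bamieh, and A.~El~Abbadi. Convergence rates of distributed average consensus with stochastic link failures. \emph{IEEE Trans. Automatic Control}, 55, 2010.
\bibitem[Shapiro(1987)]{shapiro1987} J.~H. Shapiro. The essential norm of a composition operator. \emph{Annals of Mathematics}, 125, 1987.
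\bibitem[Sinopoli et~al.(2004)]{sinopoli2004} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automatic Control}, 49, 2004.
\bibitem[Wu et~al.(2016)]{wu2016} J.~Wu, Z.~Meng, T.~Yang, G.~Shi, and K.~H. Johansson. Sampled-data consensus over random networks. \emph{IEEE Trans. Signal Processing}, 64, 2016. arXiv:1503.06714.
\bibitem[Xu et~al.(2016)]{xu2016} L.~Xu, N.~Xiao, and L.~Xie. Consensusability of discrete-time linear multi-agent systems over analog fading networks. \emph{Automatica}, 71, 2016.
\bibitem[Xu et~al.(2018)]{xu2018} L.~Xu, J.~Zheng, N.~Xiao, and L.~Xie. Mean square consensus of multi-agent systems over fading networks with directed graphs. \emph{Automatica}, 95, 2018.
\bibitem[Xu et~al.(2020)]{xu2020} L.~Xu, Y.~Mo, and L.~Xie. Distributed consensus over Markovian packet loss channels. \emph{IEEE Trans. Automatic Control}, 65, 2020. arXiv:1810.03314.
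\bibitem[You and Xie(2011)]{you2011} K.~You and L.~Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. \emph{IEEE Trans. Automatic Control}, 56, 2011.
\bibitem[Zhou et~al.(2009)]{zhou2009} B.~Zhou, Z.~Lin, and G.-R. Duan. A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems. \emph{Automatica}, 45, 2009.
\bibitem[Zong et~al.(2018)]{zong2018} X.~Zong, T.~Li, G.~Yin, L.~Y. Wang, and J.-F. Zhang. Stochastic consentability of linear systems with time delays and multiplicative noises. \emph{IEEE Trans. Automatic Control}, 63, 2018.
\end{thebibliography}

\appendix

\section{Notations and mean square rates}\label{app:notation}

We write $\succeq$ for the PSD order, $\normF{\cdot}$ for the Frobenius norm, and $\mathrm{vec}$ for column stacking, so that $\mathrm{vec}(F\Sigma F^\T)=(F\otimes F)\mathrm{vec}(\Sigma)$. A matrix is \emph{stable} if its spectral radius is less than one. Triangularizing $H$ over $\C$ shows that
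\begin{equation}\label{eq:spec}
\bar F\text{ is stable}\iff A-\lambda bK\text{ is stable for every eigenvalue $\lambda$ of }H.
\end{equation}
We also use the following standard facts.

\begin{lemma}\label{lem:standard}
Let $F_0,F_1,\dots$ be i.i.d.\ copies of a random real $k\times k$ matrix $F$ with finite second moments. Let $\Pi_t=F_{t-1}\cdots F_0$ and $\Phi(\Sigma)=\E[F\Sigma F^\T]$.
\begin{enumerate}
\item $(\E\normF{\Pi_t}^2)^{1/t}\to\varrho(F)=\varrho(F^\T)$, and $\E\normF{\Pi_t}^2\to0$ if and only if $\varrho(F)<1$.
\item If $\varrho(F)<r$, then there is $\Sigma\succ0$ with $\Phi(\Sigma)=r\Sigma-I$.
\item If $\Sigma\succ0$ and $\Phi(\Sigma)\preceq r\Sigma$, then $\varrho(F)\le r$. In particular, $\Phi(\Sigma)\prec\Sigma$ implies $\varrho(F)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=\E[F\otimes F]$, so that $Z^t=\E[\Pi_t\otimes\Pi_t]$. Then
\[
\|Z^t\|\le\E\normF{\Pi_t}^2=\Tr\Phi^t(I)=\mathrm{vec}(I)^\T Z^t\,\mathrm{vec}(I)\le k\|Z^t\|.
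\]
Together with Gelfand's formula and $\E[F^\T\otimes F^\T]=Z^\T$, this gives the first statement. For the second, take $\Sigma=\sum_{t\ge0}r^{-t-1}\Phi^t(I)$. For the third, $I\preceq c\Sigma$ implies $\Tr\Phi^t(I)\le cr^t\Tr\Sigma$.
\end{proof}

Since $\sum_{i<j}\|x_i(t)-x_j(t)\|^2=N\|e_t\|^2$, a gain achieves consensus if and only if $\varrho(F_t)<1$.

\section{Proof of Lemma~\ref{lem:integral}}\label{app:integral}

\paragraph{Generating function.}
Define
\[
g(z)=zK(I-zA)^{-1}b,\qquad\alpha(z)=\det(I-zA),\qquad\beta(z)=\alpha(z)g(z).
\]
Both $\alpha$ and $\beta$ are polynomials, with $\alpha(0)=1$ and $\beta(0)=0$. Since $bK$ has rank at most one,
\begin{equation}\label{eq:charpoly}
\det\big(I-z(A-\lambda bK)\big)=\alpha(z)+\lambda\beta(z)\qquad\text{for all }z,\lambda\in\C.
\end{equation}
If $\lambda$ is an eigenvalue of $H$, then by \eqref{eq:spec} the left side does not vanish for $|z|\le1$. Hence $\alpha$ and $\beta$ have no common zero in the closed unit disc.

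The series $T(z)=\sum_{j\ge1}T_jz^j=z(I\otimes K)(I-z\bar F)^{-1}(I\otimes b)$ converges in a disc of radius greater than one. As $\bar F=I\otimes A-(I\otimes b)H(I\otimes K)$, the resolvent identity gives $T=gI-gHT$. Thus, as rational functions,
\begin{equation}\label{eq:Tz}
T=g\,(I+gH)^{-1}.
\end{equation}
If $\beta\equiv0$, then $T\equiv0$, and by \eqref{eq:charpoly} every $A-\lambda bK$ is stable. In this case both sides of \eqref{eq:integral} vanish. Otherwise, $\zeta=-\alpha/\beta$ is a rational function with a pole at zero. In particular it is not constant, and $T(z)=(H-\zeta(z)I)^{-1}$.

\paragraph{Change of variables.}
Let $f(z)=u^\T T(z)v=\sum_{j\ge1}f_jz^j$. Integrating in polar coordinates and using $\int_0^1t^{2j-1}\log(1/t)\,\mathrm dt=(2j)^{-2}$ gives the Littlewood--Paley identity
\[
\sum_{j\ge1}f_j^2=\frac2\pi\int_{|z|<1}|f'(z)|^2\log\frac1{|z|}\ \mathrm d^2z.
\]
Outside a finite set, $f'(z)=u^\T(H-\zeta(z)I)^{-2}v\cdot\zeta'(z)$, and the Jacobian of $\zeta$ is $|\zeta'|^2$. The integrand is nonnegative, so the area formula gives
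\[
\sum_{j\ge1}f_j^2=\frac2\pi\int_\C\big|u^\T(H-\lambda I)^{-2}v\big|^2\sum_{|z|<1:\ \zeta(z)=\lambda}\log\frac1{|z|}\ \mathrm d^2\lambda .
\]
We may count the solutions with multiplicity, since this affects only finitely many $\lambda$.

\paragraph{The counting function.}
Because $\alpha$ and $\beta$ have no common zero in the disc, the solutions of $\zeta(z)=\lambda$ with $|z|<1$ are exactly the zeros of $\alpha+\lambda\beta$ there, with the same multiplicities. By \eqref{eq:charpoly}, these are the reciprocals of the eigenvalues of $A-\lambda bK$ of modulus greater than one. The inner sum is therefore $\log\Mah(A-\lambda bK)$. \qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

We first record what stability implies about the loop \eqref{eq:RN}.

\begin{lemma}\label{lem:loop}
If $K\ne0$ and $\varrho(F_t)<1$, then $\bar F$ is stable and there is $Y\succ0$ with $Y\succ\cR(\cN(Y))$.
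\end{lemma}

\begin{proof}
By Lemma~\ref{lem:standard}, there is $\Sigma\succ0$ with $\Sigma=\E[F_t\Sigma F_t^\T]+I$. Set $Y=(I\otimes K)\Sigma(I\otimes K)^\T\succ0$. Since $F_t=\bar F-(I\otimes b)\Delta_t(I\otimes K)$ and $\E[\Delta_t]=0$,
\[
\Sigma=\bar F\Sigma\bar F^\T+(I\otimes b)\,\cN(Y)\,(I\otimes b)^\T+I.
\]
Hence $\bar F$ is stable. Iterating this equation gives
\[
\Sigma\succeq I+\sum_{j\ge0}\bar F^j(I\otimes b)\,\cN(Y)\,(I\otimes b)^\T(\bar F^j)^\T .
\]
Multiplying by $I\otimes K$ and its transpose, we obtain $Y\succeq\|K\|^2I+\cR(\cN(Y))$.
\end{proof}

\paragraph{Scaling.}
Let $a=\det A$ and $\eta=KA^{-1}b$. It suffices to prove that
\begin{equation}\label{eq:implication}
\varrho(F_t)<1\quad\Longrightarrow\quad a^2\rho(Q(\eta))<1.
\end{equation}
Indeed, take any $s>0$ with $s^2>\varrho(F_t)$, and replace $(A,K)$ by $(A/s,K/s)$. This divides $F_t$ by $s$ and $a$ by $s^n$, and leaves $\eta$ unchanged. So \eqref{eq:implication} yields $a^2\rho(Q(\eta))<s^{2n}$, and we let $s^2\downarrow\varrho(F_t)$.

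Assume then that $\varrho(F_t)<1$. If $K=0$, then $A$ is stable and $Q(\eta)=I$, so \eqref{eq:implication} holds. Otherwise, let $Y$ be as in Lemma~\ref{lem:loop}.

\paragraph{Comparison with a scalar agent.}
Consider the scalar system in which $(A,b,K)$ is replaced by $(a,1,a\eta)$. Its closed-loop matrix is $a(I-\eta H_t)$, with mean $\bar F_0=a(I-\eta H)$, and its noise response is
\[
\cR_0(W)=a^2\eta^2\sum_{j\ge0}\bar F_0^jW(\bar F_0^j)^\T.
\]
By \eqref{eq:detlemma}, the eigenvalues of $\bar F_0$ are the numbers $\det(A-\lambda bK)$, where $\lambda$ ranges over the eigenvalues of $H$. So $\bar F_0$ is stable by \eqref{eq:spec}, and Lemma~\ref{lem:integral} applies to both systems. For every $\lambda\in\C$,
\[
\Mah(A-\lambda bK)\ge\max\{1,|\det(A-\lambda bK)|\}=\max\{1,|a-\lambda a\eta|\}=\Mah(a-\lambda a\eta).
\]
The left side of \eqref{eq:integral} is $u^\T\cR(vv^\T)u$. Therefore $\cR(vv^\T)\succeq\cR_0(vv^\T)$ for all $v$, and by linearity,
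\begin{equation}\label{eq:compare}
\cR(W)\succeq\cR_0(W)\qquad\text{for all }W\succeq0.
\end{equation}

\paragraph{Stability of the scalar agent.}
By \eqref{eq:compare}, $Y\succ\cR_0(\cN(Y))$. Thus, for a small $\varepsilon>0$, the matrix
\[
Z=\sum_{j\ge0}\bar F_0^j\big(a^2\eta^2\cN(Y)+\varepsilon I\big)(\bar F_0^j)^\T
\]
satisfies $0\prec Z\preceq Y$. Since $\cN$ preserves the PSD order,
\[
a^2\,\E\big[(I-\eta H_t)Z(I-\eta H_t)^\T\big]=\bar F_0Z\bar F_0^\T+a^2\eta^2\cN(Z)\preceq\bar F_0Z\bar F_0^\T+a^2\eta^2\cN(Y)=Z-\varepsilon I.
\]
Lemma~\ref{lem:standard} now gives $a^2\rho(Q(\eta))<1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Third statement.}
Here $0<s<1$, so $sA^{-1}$ is stable and the series $S=\sum_{j\ge1}s^{2j}A^{-j}bb^\T(A^{-j})^\T$ converges. By controllability $S\succ0$, so $P=S^{-1}$ is well defined. Moreover,
\begin{equation}\label{eq:gram}
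ASA^\T=s^2(S+bb^\T).
\end{equation}
Taking determinants gives $\Mah(A)^2=s^{2n}(1+b^\T Pb)$, that is, $1+b^\T Pb=1/r$. Define
\[
K_0=\frac{b^\T PA}{b^\T Pb},\qquad V=\frac{A^\T Pbb^\T PA}{b^\T Pb}\succeq0.
\]
Inverting \eqref{eq:gram} by the Sherman--Morrison formula, we get
\begin{equation}\label{eq:mare}
s^2P=A^\T\big(P-rPbb^\T P\big)A=A^\T PA-(1-r)V.
\end{equation}
By Lemma~\ref{lem:standard} applied to $(I-\eta H_t)^\T$, there is $X\succ0$ with
\[
X'\triangleq\E\big[(I-\eta H_t)^\T X(I-\eta H_t)\big]\preceq rX.
\]
For $K=\eta K_0$, we have $F_t=I\otimes(A-bK_0)+(I-\eta H_t)\otimes bK_0$. Direct multiplication shows that
\[
(A-bK_0)^\T Pb=0,\qquad(A-bK_0)^\T P(A-bK_0)=A^\T PA-V,\qquad(bK_0)^\T P\,bK_0=V.
\]
Consequently, using \eqref{eq:mare} in the last step,
\[
\E\big[F_t^\T(X\otimes P)F_t\big]=X\otimes(A^\T PA-V)+X'\otimes V\preceq X\otimes\big(A^\T PA-(1-r)V\big)=s^2\,X\otimes P.
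\]
By Lemma~\ref{lem:standard}, $\varrho(F_t)\le s^2$.

\paragraph{First and second statements.}
Theorem~\ref{thm:det} gives $\varrho(F_t)^n\ge\Mah(A)^2r^*$ for every gain. This proves necessity and the lower bound on the rate. Conversely, suppose that $\Mah(A)^2r^*<1$. For every $r\in(r^*,\Mah(A)^{-2})$, there is $\eta$ with $\rho(Q(\eta))<r$. The third statement then provides a gain with $\varrho(F_t)\le(\Mah(A)^2r)^{1/n}<1$. Letting $r\downarrow r^*$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:undirected}}\label{app:undirected}

Regard $I-\eta H_t$ as a random vector in the Euclidean space of symmetric matrices. Its second moment is a finite sum of PSD rank-one terms. Hence $Q(\eta)=\sum_iY_i\otimes Y_i$ for finitely many symmetric $Y_i$, and Thm.~\ref{thm:MM} applies.

Let $\mathcal X$ be the compact set of PSD matrices with unit Frobenius norm. For $X\in\mathcal X$, put
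\[
c_X=\Tr(HX^2),\qquad d_X=\E\big[\Tr(H_tXH_tX)\big],\qquad\psi_X(\eta)=1-2\eta c_X+\eta^2d_X.
\]
By Jensen's inequality, $d_X=\E\normF{X^{1/2}H_tX^{1/2}}^2\ge\normF{X^{1/2}HX^{1/2}}^2>0$. By \eqref{eq:pencil} and Thm.~\ref{thm:MM},
\[
\rho(Q(\eta))=1-\lambda_{\min}(2\eta C-\eta^2D)=\max_{X\in\mathcal X}\psi_X(\eta).
\]
This function is convex and coercive, so it attains its minimum $r^*$ at some $\eta^*$. This proves the first equality in \eqref{eq:margin}. Furthermore, every $X\in\mathcal X$ satisfies $\gamma^*\le1-\psi_X(\eta^*)\le c_X^2/d_X$.

It remains to find an $X$ that attains equality. For $\varepsilon>0$, let $X^\pm_\varepsilon$ be maximizers at $\eta^*\pm\varepsilon$. Then
\[
\psi_{X^\pm_\varepsilon}(\eta^*\pm\varepsilon)\ge r^*\ge\psi_{X^\pm_\varepsilon}(\eta^*),
\]
so convexity gives $\pm\psi'_{X^\pm_\varepsilon}(\eta^*\pm\varepsilon)\ge0$. Let $X^\pm$ be limit points as $\varepsilon\to0$. They are maximizers at $\eta^*$, and thus top eigenvectors of $Q(\eta^*)$, and they satisfy $\pm\psi'_{X^\pm}(\eta^*)\ge0$.

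Every matrix on the segment from $X^-$ to $X^+$ is PSD, has positive trace, and is a top eigenvector. By continuity, one of them, after normalization, satisfies $\psi_X'(\eta^*)=0$. For this $X$ we have $\eta^*=c_X/d_X$ and $\gamma^*=1-\psi_X(\eta^*)=c_X^2/d_X$. This proves \eqref{eq:margin}, and the last claim follows from Thm.~\ref{thm:main}. \qed

\section{Proofs of Propositions~\ref{prop:mono} and~\ref{prop:bounds}}\label{app:props}

For a link $e=\{i,j\}$, let $h_e\in\R^d$ be the difference between rows $i$ and $j$ of $U$. Then $\|h_e\|^2=2$ and $H_t=\sum_ew_e(t)h_eh_e^\T$.

\paragraph{Proposition~\ref{prop:mono}.}
We have $d_X=\sum_{e,f}\E[w_ew_f](h_e^\T Xh_f)^2$, while $c_X$ depends only on the mean weights. So the first claim follows from \eqref{eq:margin}. Two links that are each active with probability $p$ are jointly active with probability at most $p$, with equality under simultaneous failures. The second claim now follows from App.~\ref{app:recover}. \qed

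\paragraph{Proposition~\ref{prop:bounds}.}
We have $D\preceq\Lambda C$ and $C\succeq\mu I$. Taking $\eta=1/\Lambda$ gives $2\eta C-\eta^2D\succeq C/\Lambda\succeq(\mu/\Lambda)I$, which is the lower bound.

For the upper bound, let $\eta$ be optimal, so that $2\eta C-\eta^2D\succeq\gamma^*I\succ0$. Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. The quadratic forms of $C$ and $D$ at $v\otimes v$ are $\lambda$ and $\E[(v^\T H_tv)^2]\ge\lambda^2$. Choosing $\lambda=\mu$ shows that $\gamma^*\le1-(1-\eta\mu)^2$. Choosing $\lambda=\lambda_{\max}(H)$ shows that $\lambda_{\max}(C)=\lambda_{\max}(H)\le\Lambda$.

Now let $u$ be a unit vector with $Du=\Lambda Cu$. Then
\[
0<\gamma^*\le(2\eta-\eta^2\Lambda)\,u^\T Cu\le(2\eta-\eta^2\Lambda)\Lambda=1-(1-\eta\Lambda)^2.
\]
The bound follows, because $\max\{|1-\eta\mu|,|1-\eta\Lambda|\}\ge(\Lambda-\mu)/(\Lambda+\mu)$ for every $\eta$. \qed

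\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

\paragraph{First statement.}
If $A$ is stable, take $K=0$. Otherwise, a real change of basis gives $A=\mathrm{diag}(A_u,A_s)$ and $b=(b_u;b_s)$, where $A_s$ is stable and $(A_u,b_u)$ is antistable. Take $K=(K_u,0)$, with $K_u$ from Thm.~\ref{thm:main}. The first component $e^u_t$ of the disagreement decays geometrically in mean square. The second obeys
\[
e^s_{t+1}=(I\otimes A_s)e^s_t-(H_t\otimes b_sK_u)e^u_t.
\]
Since $H_t$ is independent of $e^u_t$, the forcing term decays geometrically in mean square. By Minkowski's inequality, so does $e_t^s$.

\paragraph{Second statement.}
Let $K$ achieve consensus. Since $A$ is not stable, $K\ne0$. So Lemma~\ref{lem:loop} applies, and $H$ is invertible by \eqref{eq:spec}. In the notation of App.~\ref{app:integral}, the function
\[
\Xi(z)=I-HT(z)=\alpha(z)\big(\alpha(z)I+\beta(z)H\big)^{-1}
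\]
is analytic on the closed unit disc, and $\Xi(0)=I$. Here the second equality follows from \eqref{eq:Tz}. At a zero of $\alpha$ in the disc, $\beta H$ is invertible, so $\Xi$ vanishes there to the same order as $\alpha$.

Let $B$ be the finite Blaschke product whose zeros are those of $\alpha$ in the open disc. Then $|B|=1$ on the unit circle, $|B(0)|=1/\Mah(A)$, and $\Xi/B$ is analytic on the closed disc. Parseval's identity gives, for $u,v\in\R^d$,
\[
(u^\T v)^2+\sum_{j\ge1}(u^\T HT_jv)^2=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{u^\T\Xi(e^{\mathrm i\phi})v}{B(e^{\mathrm i\phi})}\Big|^2\mathrm d\phi\ge\Mah(A)^2(u^\T v)^2 .
\]
Thus $H\cR(W)H^\T\succeq(\Mah(A)^2-1)W$ for all $W\succeq0$. The matrix $Y$ of Lemma~\ref{lem:loop} therefore satisfies
\[
Y\succ(\Mah(A)^2-1)\,\E\big[(H^{-1}\Delta_t)Y(H^{-1}\Delta_t)^\T\big],
\]
and Lemma~\ref{lem:standard} gives the claim.

\paragraph{Third statement.}
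Let $H=\lambda I$ and $\nu=\varrho(\Delta_t/\lambda)$. Then $Q(\eta)=(1-\eta\lambda)^2I+\eta^2\E[\Delta_t\otimes\Delta_t]$, so
\[
r^*\le\min_\eta\big\{(1-\eta\lambda)^2+\eta^2\lambda^2\nu\big\}=\frac\nu{1+\nu}.
\]
Consensusability implies $\Mah(A)^2\nu<1+\nu$. This is the second statement if $\Mah(A)>1$, and is trivial if $\Mah(A)=1$. Hence $\Mah(A)^2r^*<1$. Sufficiency is the first statement. \qed

\section{Proof of Theorem~\ref{thm:ct}}\label{app:ct}

The second moment of \eqref{eq:sde} solves $\dot\Sigma=\mathcal G_K(\Sigma)$, where $\bar F=I\otimes A-H\otimes bK$ and
\[
\mathcal G_K(\Sigma)=\bar F\Sigma+\Sigma\bar F^\T+\sum_k(E_k\otimes bK)\Sigma(E_k\otimes bK)^\T.
\]
We identify $\mathcal G_K$ with its matrix on $\mathrm{vec}(\Sigma)$. It is standard that the following are equivalent \citep{damm2004}: mean square convergence to zero from every initial state; $\omega(\mathcal G_K)<0$; and the existence of $\Sigma\succ0$ with $\mathcal G_K(\Sigma)\prec0$.

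For $h>0$, consider the discrete-time system with agent $(I+hA,b)$, gain $hK$, and network matrix $H_t=H+h^{-1/2}\sum_k\epsilon_{k,t}E_k$, where the $\epsilon_{k,t}$ are independent uniform signs. This agent is antistable, and
\begin{equation}\label{eq:euler}
\E[F_t\otimes F_t]=I+h\mathcal G_K+h^2\bar F\otimes\bar F,\qquad Q(h\eta)=I+hG(\eta)+h^2\eta^2H\otimes H.
\end{equation}
Note that $\det(I+hA)^2=1+2h\Tr(A)+o(h)$. Also, by continuity of eigenvalues, $\rho(I+hZ_h)=1+h\,\omega(Z)+o(h)$ whenever $Z_h\to Z$ as $h\downarrow0$.

\paragraph{Necessity.}
Apply Thm.~\ref{thm:det} to this system. Its step size is $hK(I+hA)^{-1}b=h(Kb+o(1))$. Comparing the terms of order $h$ gives
\[
n\,\omega(\mathcal G_K)\ge2\Tr(A)+\omega\big(G(Kb)\big).
\]
If $K$ is stabilizing, the left side is negative, and we take $\eta=Kb$.

\paragraph{Sufficiency.}
If $2\Tr(A)+\omega(G(\eta))<0$, then $\det(I+hA)^2\rho(Q(h\eta))<1$ for some small $h$. By Thm.~\ref{thm:main}, the discrete-time system has a stabilizing gain, which we write as $hK$. By Lemma~\ref{lem:standard} and \eqref{eq:euler}, there is $\Sigma\succ0$ with $h\mathcal G_K(\Sigma)+h^2\bar F\Sigma\bar F^\T=-I$. Hence $\mathcal G_K(\Sigma)\prec0$. \qed

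\section{Proofs for the examples}\label{app:examples}

We use the vectors $h_e$ of App.~\ref{app:props}.

\paragraph{Proposition~\ref{prop:transitive}.}
Let $H_G=\sum_eh_eh_e^\T$, whose eigenvalues are $\lambda_2,\dots,\lambda_N$. On matrices, $Q(\eta)$ acts as
\[
X\mapsto X-\eta p(H_GX+XH_G)+\eta^2qH_GXH_G+\eta^2(p-q)\sum_e(h_e^\T Xh_e)\,h_eh_e^\T.
\]
Let $\mathcal V$ be the space of real polynomials in $H_G$. For $X\in\mathcal V$, edge-transitivity implies that $h_e^\T Xh_e$ does not depend on $e$, so it equals $\Tr(H_GX)/m$. Hence $\mathcal V$ is invariant under $Q(\eta)$.

By Thm.~\ref{thm:MM}, $Q(\eta)$ has a PSD eigenvector with eigenvalue $\rho(Q(\eta))$. This eigenvector is not orthogonal to $I\in\mathcal V$. Since $Q(\eta)$ is symmetric, its projection onto $\mathcal V$ is a nonzero eigenvector with the same eigenvalue. So $\rho(Q(\eta))$ is the top eigenvalue on $\mathcal V$.

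Write $X=f(H_G)$, $x_i=f(\lambda_i)$ and $\kappa=\eta^2(p-q)/m\ge0$. Then $\rho(Q(\eta))<r$ if and only if
\begin{equation}\label{eq:secular}
\sum_i(r-\chi_i)x_i^2>\kappa\Big(\sum_i\lambda_ix_i\Big)^2\qquad\text{for all nonzero }X\in\mathcal V.
\end{equation}
Choosing $X$ to be a spectral projection shows that \eqref{eq:secular} requires $\chi_i<r$ for all $i$. Choosing $x_i=\lambda_i/(r-\chi_i)$ then shows that it requires $\kappa\sum_i\lambda_i^2/(r-\chi_i)<1$. Conversely, these two conditions imply \eqref{eq:secular} by the Cauchy--Schwarz inequality. It remains to take $r=\Mah(A)^{-2}$ and apply Thm.~\ref{thm:main}. \qed

On the complete graph, $\mathcal V$ is spanned by $I$, and $\rho(Q(\eta))=1-2\eta pN+\eta^2N(qN+2(p-q))$. Hence $\gamma^*=p^2N/(qN+2(p-q))$, which gives the two limits quoted in Sec.~\ref{sec:examples}.

\paragraph{Proposition~\ref{prop:gap}.}
Let $v\in\R^d$ be the unit vector such that $Uv$ equals $(2m)^{-1/2}$ on one clique and $-(2m)^{-1/2}$ on the other. Then $Hv=(2/m)v$, and the eigenvalues of $H$ on $v^\perp$ are $1$ and $1+2/m$. For the matching links, the vectors $f_e=h_e/\sqrt2$ are orthonormal, $(f_e^\T v)^2=1/m$, and $\E[w_e^2]=1$.

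The clique links annihilate $v$, so $H_tv=2\sum_ew_e(f_e^\T v)f_e$, with the sum over the matching. Thus $\E\|H_tv\|^2=4$, and testing with $v$ gives $\gamma_0\le\max_\eta(4\eta/m-4\eta^2)=1/m^2$.

Next, write any $X\in\R^{d\times d}$ as $X=xvv^\T+X'$ with $x=v^\T Xv$. Since $v\otimes v$ is an eigenvector of $C$, and all its other eigenvalues are at least $1/2$,
\[
\mathrm{vec}(X)^\T C\,\mathrm{vec}(X)\ge\frac{2x^2}m+\frac12\normF{X'}^2.
\]
The matching weights are independent and have variance at most one, so
\[
\mathrm{vec}(X)^\T(D-H\otimes H)\,\mathrm{vec}(X)\le4\sum_e(f_e^\T Xf_e)^2\le\frac{8x^2}m+8\normF{X'}^2.
\]
Therefore $D-H\otimes H\preceq16C$. Also $H\otimes H\preceq2C$, since $0\preceq H\preceq2I$. Hence $\Lambda\le18$, and Prop.~\ref{prop:bounds} with $\mu=2/m$ gives $\gamma^*\ge1/(9m)$. \qed

\section{Recovering the threshold for simultaneous failures}\label{app:recover}

Let $L_t=\xi_tL_G$ as in Thm.~\ref{thm:known}. The eigenvalues of $Q(\eta)$ are $\E[(1-\eta\xi_t\lambda_i)(1-\eta\xi_t\lambda_j)]$ for $i,j\ge2$. By the Cauchy--Schwarz inequality, the largest modulus is attained with $i=j$. Thus
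\[
\rho(Q(\eta))=1-p+p\max_{i\ge2}(1-\eta\lambda_i)^2.
\]
This is minimized at $\eta=2/(\lambda_2+\lambda_N)$, which gives $\gamma^*=4p\lambda_2\lambda_N/(\lambda_2+\lambda_N)^2$. So the condition of Thm.~\ref{thm:main} reduces to \eqref{eq:known}.

\end{document}
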